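\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cT}{{\cal T}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{The Computational Complexity of Principal Component Analysis on Shaped Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible principal component analysis (FPCA) fits $k$ principal components by maximum likelihood to the entries of a matrix that lie in a given region. For normal data on a rectangle, the singular value decomposition gives the global optimum. We determine the shapes on which the global optimum can be computed to high accuracy in worst-case polynomial time. For normal data with a common variance and $L$-bit entries, on a region whose $n\times p$ indicator matrix has rank $r$, we find a fit within $2^{-L}$ of the optimal residual sum of squares in time $(n+p)^{O(rk^2)}L^{O(1)}$. Under the exponential time hypothesis, the exponent $rk^2$ is optimal up to an absolute constant on the refinements of every connected region with $r\ge2$. For a fixed planar shape with a piecewise smooth boundary, digitized at increasing resolution, we obtain a trichotomy. Shapes that split into independent rectangles are tractable for all $k$. All other rectilinear shapes are tractable for each fixed $k$, but NP-hard when $k$ is part of the input. All remaining shapes, including the triangle and the disk, are NP-hard for every fixed $k\ge1$. For Poisson data with column intercepts, the problem is NP-hard on every shape and for every fixed $k\ge1$.
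\end{abstract}

\section{Introduction}
\label{sec:introduction}

Principal component analysis (PCA) solves a nonconvex least squares problem to global optimality by the singular value decomposition (SVD)~\cite{eckart1936}. The SVD needs a complete rectangle of data. Zhang, Yang, Song, and Su~\cite{zhang2021} proposed flexible PCA (FPCA) for data on a region of any shape, such as a frame around an object in a photograph or the lungs in a chest X-ray, and for counts as well as continuous data. They maximize the likelihood by alternating regressions from several random starts. Their criterion for the number of principal components (PCs) is analyzed on the assumption that this finds the global maximum. It is therefore natural to ask on which shapes the global maximum can be computed, and how the cost depends on the shape and on the number $k$ of PCs. This article answers both questions, for worst-case data and high accuracy.

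The first answer is summarized in Table~\ref{tab:summary}. For normal data, it depends on two features of the shape. A shape has a \emph{missing corner} if it contains exactly three corners of some axis-parallel rectangle. It is \emph{rectilinear} if its boundary consists of horizontal and vertical segments. One missing corner makes the problem NP-hard when $k$ may grow. One slanted or curved piece of boundary makes it NP-hard for a single PC.

\begin{table}[ht]
\caption{\label{tab:summary}Worst-case complexity of FPCA on a fixed shape with a piecewise smooth boundary, as the resolution grows (Theorems~\ref{thm:shapes} and~\ref{thm:poisson}). The Poisson model has column intercepts.}
\begin{center}\small
\begin{tabular}{llccc}\hline
 & & \multicolumn{2}{c}{Normal} & Poisson\\\cline{3-4}
Shape & Examples & $k$ fixed & $k$ in the input & $k$ fixed\\\hline
No missing corner & rectangle & polynomial & polynomial & NP-hard\\
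Rectilinear, missing corner & L-shape, frame & polynomial & NP-hard & NP-hard\\
Not rectilinear & triangle, disk & NP-hard & NP-hard & NP-hard\\\hline
\end{tabular}
\end{center}
\end{table}

The second answer is an exponent. Let $r$ be the rank of the $n\times p$ indicator matrix of the region. Normal FPCA can be solved to $L$ bits in time $(n+p)^{O(rk^2)}L^{O(1)}$ (Theorem~\ref{thm:algorithm}). Now fix any connected region with $r\ge2$ and subdivide its cells ever more finely. Under the exponential time hypothesis (ETH), no algorithm for these regions has an exponent smaller than an absolute constant times $rk^2$ (Theorem~\ref{thm:eth}). Thus the bounds match for each individual shape and each $k$.

Our lower bounds differ from earlier ones in that the shape is prescribed. Weighted low-rank approximation can have local optima~\cite{srebro2003}, and Gillis and Glineur~\cite{gillis2011} proved that it is NP-hard for rank one with missing entries. Low-rank completion is also hard~\cite{hardt2014,peeters1996}. Those reductions write the hard instance into the pattern of missing entries, so they do not apply to a triangle or a disk. Nor do they apply to a matrix with one missing block, a standard pattern in panel data~\cite{bai2021}. On block triangular patterns, the least rank of an exact completion even has a closed form~\cite{woerdeman1989}. We write the instance entirely into the data. The main step, Lemma~\ref{lem:encoding}, starts from data whose best fits form a Grassmann manifold. A small perturbation then produces a second-order objective on this manifold, and a connected region of rank $r$ lets us prescribe $r-1$ of its quadratic terms.

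The closest earlier algorithm is due to Razenshteyn, Song, and Woodruff~\cite{razenshteyn2016}. For weights of rank $r$, it gives a $(1+\epsilon)$-approximation in time $(n+p)^{O(rk^2/\epsilon)}$. They also give faster schemes, still exponential in $1/\epsilon$, for weights with few distinct rows, and a conditional $2^{\Omega(r)}$ lower bound for worst-case weights. An extension to other norms is given in~\cite{ban2019}. The methods of~\cite{musco2021,woodruff2024} are efficient on many structured patterns, but may return fits of rank greater than $k$. Theorem~\ref{thm:algorithm} keeps the rank at $k$ and removes the accuracy from the exponent. Its proof is short: we rewrite the objective so that a theorem of Grigoriev and Pasechnik~\cite{grigoriev2005} on quadratic maps applies. That theorem extends work of Barvinok~\cite{barvinok1993}, which Bienstock~\cite{bienstock2016} used in a similar way for trust region problems. Our use of second-order perturbation resembles the gadgets of Kempe, Kitaev, and Regev~\cite{kempe2006}. General quadratic optimization on Grassmann manifolds is known to be NP-hard~\cite{lai2024}; here we need objectives with very few terms.

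The remainder has three sections. Section~\ref{sec:method} develops the algorithm and the matching lower bound. Section~\ref{sec:application} classifies regions of images and treats count data. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Method}
\label{sec:method}

Section~\ref{subsec:model} states the computational problem, and Section~\ref{subsec:mle} gives the algorithm. Section~\ref{subsec:encoding} encodes a problem about subspaces in the data on an arbitrary connected region. Section~\ref{subsec:systems} expresses systems of equations as such problems. Section~\ref{subsec:exponent} combines these steps to determine the exponent.

\subsection{Statistical Model and Regions}
\label{subsec:model}

Let $X=(x_{ij})$ be observed on a region $\cS\subseteq\{1,\dots,n\}\times\{1,\dots,p\}$, and put $N=n+p$. FPCA with $1\le k\le\min(n,p)$ PCs uses the linear predictor
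\begin{equation}
\label{eq:model}
m_{ij}=\gamma_j+\alpha_i^\top\beta_j,\qquad \alpha_i,\beta_j\in\mathbb{R}^k.
\end{equation}
In the terminology of~\cite{zhang2021}, the \emph{simple} model has $\gamma_j=0$, and the \emph{covariance} model has free column intercepts $\gamma_j$. For independent normal observations with a common variance, maximum likelihood is the problem
\begin{equation}
\label{eq:rss}
R_k(X,\cS)=\inf\sum_{(i,j)\in\cS}(x_{ij}-m_{ij})^2.
\end{equation}
The infimum need not be attained. We take the data to be rational, with numerators and denominators of at most $L$ bits. To \emph{solve} FPCA means to compute $R_k$ within $2^{-L}$. Time is counted in bit operations.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. A \emph{$k$-projector} is an orthogonal projection matrix of rank $k$.

\begin{defn}
A region is identified with the bipartite graph whose vertices are its rows and columns and whose edges are its cells. Its rank is the rank of its indicator matrix. The refinement $\cW^{(q)}$ of a region $\cW$ replaces every row and every column by $q$ copies. A region $\cS$ contains $\cW$ if the indicator matrix of $\cW$ is a submatrix of that of $\cS$, up to permutations of rows and columns. The staircase $\cT_r$ is $\{(a,b):1\le a\le b\le r\}$.
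\end{defn}

Refinement preserves rank. The staircase $\cT_r$ is connected and has rank $r$, and $\cT_2^{(q)}$ is a square with one quadrant missing.

\begin{lem}
\label{lem:padding}
Let $R$ be the value of~\eqref{eq:rss} in the simple model for data $X$ on $\cW$. If $\cS$ contains $\cW$, then extending $X$ by zeros gives the value $R$ in the simple model on $\cS$. If $\cS$ contains $\cW^{(2)}$, then placing $X$ and $-X$ on the two copies of the rows, in one copy of the columns, and zeros elsewhere gives the value $2R$ in the covariance model on $\cS$.
\end{lem}

\noindent
{\bf Proof.} For the first claim, a fit on $\cS$ restricts to $\cW$, and a fit on $\cW$ extends by zero factors. For the second, use $\gamma_j=0$ and the row factors $\alpha_i$ and $-\alpha_i$ to obtain the upper bound. The lower bound follows from
\[
(x-m)^2+(-x-m')^2\ge2\{x-(m-m')/2\}^2,
\]
because the intercept cancels in $m-m'$. \qed

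\bigskip
Hence it suffices to prove the lower bounds for normal data in the simple model.

\subsection{Global Maximum Likelihood Estimation}
\label{subsec:mle}

We allow nonnegative weights $w_{ij}$ of at most $L$ bits, of which the indicator of a region is a special case. If the weight matrix has rank $r$, Gaussian elimination gives a rational factorization $w_{ij}=\sum_{s=1}^ra_{is}b_{js}$ of polynomial bit length. In the simple model, the objective $f=\sum_{i,j}w_{ij}(x_{ij}-m_{ij})^2$ equals
\begin{equation}
\label{eq:few}
\sum_{i,j}w_{ij}x_{ij}^2-2\sum_{i,j}w_{ij}x_{ij}\alpha_i^\top\beta_j
+\sum_{s=1}^r\Big\langle\sum_ia_{is}\alpha_i\alpha_i^\top,\ \sum_jb_{js}\beta_j\beta_j^\top\Big\rangle.
\end{equation}
Although $f$ has $kN$ variables, it is a polynomial of degree two in only $1+rk(k+1)$ quadratic functions of them. In the covariance model, append $1$ to $\alpha_i$ and $\gamma_j$ to $\beta_j$. The number of quadratic functions is still $O(rk^2)$.

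We use the following result~\cite[Theorem 1.2]{grigoriev2005}. Let $Q:\mathbb{R}^v\to\mathbb{R}^h$ have components of degree at most two, and let $\pi$ be a polynomial of degree $d$ in $h$ variables, all with integer coefficients. In $(dv)^{O(h)}$ arithmetic operations, one can compute real univariate representations of a finite set of points of $\{z:\pi(Q(z))=0\}$ that meets each of its connected components. The degrees of the representations are $(dv)^{O(h)}$. The bit lengths of the output and intermediate coefficients are at most $(dv)^{O(h)}$ times that of the input. We call this procedure GP.

\begin{algorithm}[ht]
\caption{\label{alg:global}Global FPCA for a given $k$}
\begin{algorithmic}[1]
\Statex{{\bf Input}: data, weights, $k$, and $L$}
\Statex{{\bf Output}: rational parameters at which $f\le\inf f+2^{-L}$}
\State{Write $f$ in the form~\eqref{eq:few}. Set $t_-=0$ and $t_+=f(0)$, and store the point $0$.}
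\While{$t_+-t_->2^{-L-1}$}
\State{Set $t=(t_-+t_+)/2$, clear denominators, and apply GP to the equation $f=t$.}
\State{If a solution is found, store it and set $t_+=t$. Otherwise set $t_-=t$.}
\EndWhile
\State{Round the last stored point to rationals, changing $f$ by at most $2^{-L-1}$.}
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:algorithm}
For nonnegative weights of rank $r\ge1$, in the simple or the covariance model, Algorithm~\ref{alg:global} returns a fit with $k$ PCs whose weighted residual sum of squares is within $2^{-L}$ of the infimum. It is deterministic and takes time $N^{O(rk^2)}L^{O(1)}$. For a region, $r$ may be replaced by the largest rank of a connected component.
\end{thm}

\noindent
{\bf Proof.} If $t\le f(0)$ is not a value of $f$, then $f>t$ everywhere, by continuity. Thus $t_-\le\inf f\le t_+$ throughout, and $f=t_+$ at the stored point. There are $O(L+\log N)$ iterations. Each applies GP with $d=2$, $v\le(k+1)N$, and $h=O(rk^2)$, to an input of bit length polynomial in $N$ and $L$.

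The final representation has degrees and bit lengths at most $B=N^{O(rk^2)}L^{O(1)}$. By the standard bounds and algorithms for real algebraic numbers~\cite[Chapter 10]{basu2006}, its coordinates have absolute value at most $2^{B^{O(1)}}$ and can be approximated to $B^{O(1)}$ bits in time $B^{O(1)}$. This suffices for the rounding, since $f$ has degree four. Finally, distinct components of a region share no parameters and can be fitted separately. \qed

\subsection{Encoding Subspaces in the Data}
\label{subsec:encoding}

Let $\cW$ be a connected region of rank $r\ge2$ with $\ell$ vertices. We write $a$ for its rows, $b$ for its columns, and $v,w$ for vertices of either kind. Let $K$ be the pseudoinverse of its graph Laplacian. The nonzero eigenvalues of the Laplacian of a connected graph are at least $\ell^{-2}$, so the entries of $K$ are bounded by $\ell^2$. The rank of the region enters through the next lemma.

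\begin{lem}
\label{lem:dual}
There are rational functions $g_1,\dots,g_{r-1}$ on the rows and $h_1,\dots,h_{r-1}$ on the columns, each summing to zero, such that
\begin{equation}
\label{eq:dual}
\sum_{a,b}g_s(a)K_{ab}h_t(b)=\begin{cases}1,&s=t,\\0,&s\ne t.\end{cases}
\end{equation}
For $\cW=\cT_r$, they can be computed in polynomial time with values bounded by $2r^2$.
\end{lem}

\noindent
{\bf Proof.} For a function $f$ on the rows, let $\bar f(b)$ be its average over the neighbors of $b$. The Laplacian maps $(f,\bar f)$ to $(g,0)$, where $g(a)=\sum_{b:(a,b)\in\cW}\{f(a)-\bar f(b)\}$ sums to zero. Hence $K(g,0)$ differs from $(f,\bar f)$ by a constant. If $h$ sums to zero, it follows that $\sum_{a,b}g(a)K_{ab}h(b)=\langle\bar f,h\rangle$.

The map $f\mapsto\bar f$ has rank $r$. Choose $f_1,\dots,f_{r-1}$ whose images are linearly independent modulo constants, and choose dual functions $h_t$ summing to zero. For $\cT_r$, take $f_s=s(e_s-e_{s+1})$ and $h_t=e_t-e_r$, where the $e_s$ are coordinate vectors. Then $\bar f_s=e_s$. \qed

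\bigskip
Let $q\ge k$, and let $D,A_1,\dots,A_{r-1}$ be rational symmetric $q\times q$ matrices. For a $k$-projector $P$, define
\begin{equation}
\label{eq:phi}
\Phi(P)=\|(I-P)DP\|^2+\sum_{s=1}^{r-1}\|PA_sP\|^2.
\end{equation}
Thus $\Phi(P)=0$ exactly when the range of $P$ is invariant under $D$ and every bilinear form $A_s$ vanishes on it. We construct data on $\cW^{(q)}$ for which FPCA minimizes $\Phi$.

Put $D_1=D$ and $D_s=0$ for $s>1$, and let
\[
\Gamma_a=\frac12\sum_sg_s(a)(A_s+D_s),\qquad
\Gamma_b=\frac12\sum_sh_s(b)(A_s-D_s).
\]
Then $\sum_a\Gamma_a=\sum_b\Gamma_b=0$. Choose symmetric matrices $E_{ab}$, $(a,b)\in\cW$, with
\[
\sum_bE_{ab}=\Gamma_a,\qquad\sum_aE_{ab}=\Gamma_b.
\]
To do so, set $E_{ab}=0$ outside a spanning tree, and solve the equations by removing leaves one at a time. The last equation holds because the two totals agree. Each $E_{ab}$ is a signed sum of distinct $\Gamma_v$, and $\sum_{a,b}E_{ab}=0$. Finally, put
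\[
C=\sum_{v,w}K_{vw}\Gamma_v\Gamma_w,\qquad F=-\frac{C+D^2}{2|\cW|},
\]
and define the $q\times q$ blocks of the data by
\begin{equation}
\label{eq:data}
X_{ab}=I+\epsilon E_{ab}+\epsilon^2F,\qquad(a,b)\in\cW.
\end{equation}

\begin{lem}
\label{lem:encoding}
There is an absolute constant $c_1$ with the following property. Let $\Lambda\ge2$ bound $q$, $\ell$, $\|D\|$, the $\|A_s\|$, and the absolute values of the $g_s$ and $h_s$. If $0<\epsilon\le\Lambda^{-c_1}$, then in the simple model
\begin{equation}
\label{eq:encoding}
\Big|R_k(X,\cW^{(q)})-\|X\|^2+k|\cW|-\epsilon^2\min_P\Phi(P)\Big|\le\Lambda^{c_1}\epsilon^3.
\end{equation}
\end{lem}

\noindent
{\bf Proof.} Write $O^*(t)$ for a number or matrix of norm at most $\Lambda^ct$, with $c$ an absolute constant. The matrices $\Gamma_v$, $E_{ab}$, and $F$ are $O^*(1)$. A fit has blocks $M_{ab}=U_aV_b^\top$ with $U_a,V_b\in\mathbb{R}^{q\times k}$. Its residual sum of squares is $\|X\|^2-k|\cW|+{\cal E}$, where
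\begin{equation}
\label{eq:excess}
{\cal E}=\sum_{(a,b)\in\cW}\big\{e_{ab}-2\epsilon\langle E_{ab},M_{ab}\rangle-2\epsilon^2\langle F,M_{ab}\rangle\big\},\qquad
e_{ab}=\|M_{ab}\|^2-2\tr M_{ab}+k.
\end{equation}
If all blocks equal one $k$-projector, then ${\cal E}=O^*(\epsilon^2)$. It is enough to consider fits that are at least as good as this one.

\medskip\noindent
{\it Step 1: all blocks are close to one projector.} Let $P_a$ and $P_b$ be $k$-projectors whose ranges contain the columns of $U_a$ and $V_b$, respectively. Since $P_aM_{ab}=M_{ab}=M_{ab}P_b$,
\[
e_{ab}=\|M_{ab}-P_a\|^2=\|M_{ab}-P_b\|^2.
\]
Put $e=\sum e_{ab}$, fix a row $a_0$, and let $P=P_{a_0}$. Following paths from $a_0$ gives $\|M_{ab}-P\|\le2\ell\sqrt e$ on every cell. Because $\sum E_{ab}=0$, we may replace $M_{ab}$ by $M_{ab}-P$ in the second term of~\eqref{eq:excess}. Hence
\[
{\cal E}\ge e-O^*(\epsilon\sqrt e)-O^*(\epsilon^2).
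\]
It follows that $e=O^*(\epsilon^2)$ and $M_{ab}=P+O^*(\epsilon)$.

\medskip\noindent
{\it Step 2: all factors are close to one basis.} Write $P=ZZ^\top$ with $Z^\top Z=I_k$. On every cell,
\[
(Z^\top U_a)(V_b^\top Z)=I_k+O^*(\epsilon),
\]
so both matrices on the left are invertible when $c_1$ is large. Replacing $(U_a,V_b)$ by $(U_aG,V_bG^{-\top})$ with a common invertible $G$ does not change the fit. We may therefore assume that $Z^\top U_{a_0}=I_k$. Following paths again, each $Z^\top U_a$ and $V_b^\top Z$ is a product of at most $\ell$ matrices of the form $\{I_k+O^*(\epsilon)\}^{\pm1}$. Each is thus $I_k+O^*(\epsilon)$. The identities $U_a=M_{ab}Z(V_b^\top Z)^{-1}$ and $V_b=M_{ab}^\top Z(U_a^\top Z)^{-1}$ now give
\begin{equation}
\label{eq:chart}
U_a=Z+\epsilon(ZH_a+J_a),\qquad V_b=Z+\epsilon(-ZH_b^\top+J_b),
\end{equation}
where $H_v\in\mathbb{R}^{k\times k}$ and $J_v\in\mathbb{R}^{q\times k}$ are $O^*(1)$, and $Z^\top J_v=0$.

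\medskip\noindent
{\it Step 3: the second-order expansion.} For any fit of the form~\eqref{eq:chart}, the difference $\Delta=M_{ab}-P$ satisfies
\[
\Delta=\epsilon\{Z(H_a-H_b)Z^\top+J_aZ^\top+ZJ_b^\top\}+O^*(\epsilon^2),\qquad
\langle I-P,\Delta\rangle=\epsilon^2\langle J_a,J_b\rangle.
\]
The three terms in braces are orthogonal. Since $e_{ab}=\|\Delta\|^2-2\langle I-P,\Delta\rangle$,
\[
e_{ab}=\epsilon^2\{\|H_a-H_b\|^2+\|J_a-J_b\|^2\}+O^*(\epsilon^3).
\]
Let $\sigma_v=1$ on rows and $\sigma_v=-1$ on columns. Substitution in~\eqref{eq:excess} yields
\begin{equation}
\label{eq:expansion}
{\cal E}=\epsilon^2\{{\cal Q}_1(H)+{\cal Q}_2(J)+\tr(CP)+\tr(D^2P)\}+O^*(\epsilon^3),
\end{equation}
where
\begin{align*}
{\cal Q}_1(H)&=\sum_{(a,b)\in\cW}\|H_a-H_b\|^2-2\sum_v\langle\sigma_vZ^\top\Gamma_vZ,H_v\rangle,\\
{\cal Q}_2(J)&=\sum_{(a,b)\in\cW}\|J_a-J_b\|^2-2\sum_v\langle(I-P)\Gamma_vZ,J_v\rangle.
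\end{align*}

\medskip\noindent
{\it Step 4: minimization for fixed $P$.} Both expressions are Laplacian quadratic forms with linear terms whose coefficients sum to zero. They are minimized by
\[
H_v=\sum_wK_{vw}\sigma_wZ^\top\Gamma_wZ,\qquad J_v=\sum_wK_{vw}(I-P)\Gamma_wZ.
\]
These matrices are $O^*(1)$ and satisfy $Z^\top J_v=0$. The minimum of ${\cal Q}_1+{\cal Q}_2$ is
\begin{align*}
&-\sum_{v,w}K_{vw}\big\{\sigma_v\sigma_w\tr(\Gamma_vP\Gamma_wP)+\tr(\Gamma_v(I-P)\Gamma_wP)\big\}\\
&\qquad=-\tr(CP)+4\sum_{a,b}K_{ab}\tr(\Gamma_aP\Gamma_bP)\\
&\qquad=-\tr(CP)+\sum_s\tr\{(A_s+D_s)P(A_s-D_s)P\}\\
&\qquad=-\tr(CP)+\sum_s\|PA_sP\|^2-\|PDP\|^2,
\end{align*}
where the second equality uses~\eqref{eq:dual}. As $\tr(D^2P)-\|PDP\|^2=\|(I-P)DP\|^2$, the minimum of the expression in braces in~\eqref{eq:expansion} is $\Phi(P)$. Steps 1--3 therefore give the lower bound in~\eqref{eq:encoding}. For the upper bound, take a minimizer $P$ of $\Phi$ and insert the displayed $H_v$ and $J_v$ in~\eqref{eq:chart}. \qed

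\bigskip
We use Lemma~\ref{lem:encoding} as follows. Suppose that $\min\Phi$ is known to be either zero or at least $\phi\in(0,1]$. Choose $\epsilon$ to be a power of two between $\phi\Lambda^{-c_1}/8$ and $\phi\Lambda^{-c_1}/4$. The two cases then put $R_k$ in known ranges separated by at least
\begin{equation}
\label{eq:gap}
\epsilon^2\phi/2\ge\phi^3\Lambda^{-2c_1}/128,
\end{equation}
while $R_k\le\|X\|^2\le\Lambda^{O(1)}$.

\subsection{Encoding Systems of Equations}
\label{subsec:systems}

We first show that a nearly invariant subspace is close to an invariant one.

\begin{lem}
\label{lem:round}
Let $D$ be symmetric with integer eigenvalues. For every $k$-projector $P$, there is a $k$-projector $P'$ commuting with $D$ such that $\|P'-P\|\le3\|(I-P)DP\|$. Consequently,
\[
\|P'A_sP'\|\le(1+6\|A_s\|)\sqrt{\Phi(P)}.
\]
\end{lem}

\noindent
{\bf Proof.} Let $P^0$ be the block diagonal part of $P$ with respect to the eigenspaces of $D$. Distinct eigenvalues differ by at least one, so
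\[
\|P-P^0\|\le\|DP-PD\|=\sqrt2\,\|(I-P)DP\|.
\]
Take a common orthonormal eigenbasis of $D$ and $P^0$. Let $P'$ project on $k$ basis vectors with the largest eigenvalues of $P^0$. This is a nearest $k$-projector to $P^0$, so $\|P'-P\|\le2\|P-P^0\|$. The last claim follows from $\|P'A_sP'-PA_sP\|\le2\|A_s\|\|P'-P\|$. \qed

\begin{defn}
\label{defn:system}
A $(k,r)$-system has unknowns $y_1,\dots,y_k\in\mathbb{R}^d$. It consists of the norm equations $\|y_i\|^2=\rho$, for a positive integer $\rho$, and of equations
\[
\begin{pmatrix}1\\y_i\end{pmatrix}^{\!\top}G\begin{pmatrix}1\\y_j\end{pmatrix}=0
\]
with integer matrices $G$. There are at most $r-1$ of the latter for each pair $i<j$, and at most $r-2$ for each $i=j$. A $\xi$-solution satisfies all equations within $\xi$.
\end{defn}

To a $(k,r)$-system we associate matrices of order $q=k(d+1)$, divided into $k\times k$ blocks. The matrix $D$ is block diagonal, with $iI_{d+1}$ as its $i$th block. The diagonal blocks of $A_1$ are ${\rm diag}(-\rho,I_d)$. For $i<j$, the $s$th equation of the pair places $G$ in block $(i,j)$ of $A_s$ and $G^\top$ in block $(j,i)$. For $i=j$, the $s$th equation places $(G+G^\top)/2$ in block $(i,i)$ of $A_{s+1}$. All other blocks vanish.

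\begin{lem}
\label{lem:system}
Let $\bar a=\max_s\|A_s\|$ and $0<\xi\le1$. If the system has a solution, then $\min\Phi=0$. If it has no $\xi$-solution, then $\min\Phi>\{\xi/(28\bar a^2)\}^2$.
\end{lem}

\noindent
{\bf Proof.} Given a solution, place $(1,y_i)$ in the $i$th block, and let $P$ project on the span of these $k$ vectors. Then $\Phi(P)=0$.

Conversely, suppose that $\sqrt{\Phi(P)}\le\xi/(28\bar a^2)$. Note that $\bar a\ge\rho\ge1$. Lemma~\ref{lem:round} gives a block diagonal $k$-projector $P'$ with $\|P'A_sP'\|\le\eta=\xi/(4\bar a)\le1/4$ for all $s$. If a block of $P'$ had rank at least two, its range would contain a unit vector with first coordinate zero. The form $A_1$ equals one on that vector, a contradiction. Every block therefore has rank exactly one.

Let the unit vector $(t_i,z_i)\in\mathbb{R}\times\mathbb{R}^d$ span the range of block $i$. The form $A_1$ gives $|1-(1+\rho)t_i^2|\le\eta$, so $t_i^2\ge1/\{2(1+\rho)\}$. The vectors $y_i=z_i/t_i$ satisfy all equations within $2(1+\rho)\eta\le\xi$. \qed

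\subsection{The Optimal Exponent}
\label{subsec:exponent}

ETH states that, for some $s>0$, no algorithm solves 3-SAT with $m$ variables in time $O(2^{sm})$. The sparsification lemma~\cite{impagliazzo2001} and the standard reduction from 3-SAT give the following consequence. For some $s_0>0$, no algorithm solves Subset Sum for $m$ positive integers of $O(m)$ bits in time $O(2^{s_0m})$.

\begin{thm}
\label{thm:eth}
Assume ETH. There is an absolute constant $c>0$ such that the following holds for every connected region $\cW$ of rank $r\ge2$, every $k\ge1$, and every constant $c'$. No deterministic algorithm solves normal FPCA with $k$ PCs on the refinements $\cW^{(q)}$ in time $O(N^{crk^2}L^{c'})$. This applies to both the simple and the covariance models.
\end{thm}

\noindent
{\bf Proof.} By Lemma~\ref{lem:padding}, consider the simple model. Take $c=\min(1/100,s_0/2000)$. In this proof, implied constants may depend on $\cW$ and $k$.

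If $crk^2<1$, the algorithm reads $o(q)$ entries when $L=2$ and all data are zero. Changing $k+1$ unread diagonal entries of one block to one raises $R_k$ from zero to at least one, so the algorithm is incorrect. We may thus assume that $crk^2\ge1$. In particular, $r\ge7$ or $k\ge5$. Set
\[
(k_0,\lambda)=\begin{cases}(k,\lfloor(r-4)/3\rfloor),&r\ge7,\\(\lfloor k/5\rfloor,1),&r\le6,\end{cases}
\qquad t=\lambda\frac{k_0(k_0+1)}2\ge\frac{rk^2}{540}.
\]

Consider a Subset Sum instance with $m$ integers, total $B$, and target $B_0\le B$. As in~\cite{patrascu2010}, we reduce to choosing one number from each of $t$ long lists. Divide the integers into $t$ groups of size at most $\lceil m/t\rceil$. List the subset sums of each group, with repetitions if necessary, so that each list has length $Q=2^{\lceil m/t\rceil}$. The question is whether one entry from each list can be chosen with total $B_0$.

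\medskip\noindent
{\it Construction.} Assign $\lambda$ lists to each pair $(i,j)$ with $1\le i\le j\le k_0$. Order the pairs so that consecutive pairs share an index. For example, start with $(1,1)$, and follow $(j-1,j-1)$ by $(j-1,j),\dots,(1,j),(j,j)$.

A \emph{record} is a vector $(z_1,s_1,\dots,z_\lambda,s_\lambda,\sigma,\omega)$, with each $z_\nu\in\mathbb{R}^Q$ and the other entries scalar. The $s_\nu$ will be the chosen list entries, $\sigma$ a running total, and $\omega$ a slack variable. Let $y_i=(y_{i1},\dots,y_{ik_0})$ consist of $k_0$ records. Put $\rho_0=\lambda+(\lambda+1)B^2$, and impose $\|y_i\|^2=\rho=k_0\rho_0$.

For a pair $(i,j)$, denote coordinates of $y_{ij}$ without a prime and those of $y_{ji}$ with a prime. Impose
\begin{equation}
\label{eq:copy}
\langle y_{ij},y_{ji}\rangle=\rho_0.
\end{equation}
For each list $(w_1,\dots,w_Q)$ of the pair, with its variables $(z,s)$, impose
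\begin{equation}
\label{eq:select}
\sum_\mu z(\mu)z'(\mu)=1,\qquad\sum_\mu w_\mu z(\mu)z'(\mu)=s,\qquad\sum_\mu w_\mu^2z(\mu)z'(\mu)=ss'.
\end{equation}
Finally, impose
\begin{equation}
\label{eq:sum}
\sigma=\sigma^-+s_1+\dots+s_\lambda.
\end{equation}
Here $\sigma^-$ is the running total of the preceding pair, read from its record in the vector with the shared index. For the first pair $\sigma^-=0$, and for the last pair the left side is replaced by $B_0$. Each pair has $3\lambda+2$ equations, all of the form allowed in Definition~\ref{defn:system}.

\medskip\noindent
{\it Correctness.} If the target can be reached, take equal records $y_{ij}=y_{ji}$ in which the $z$ are coordinate vectors selecting the chosen entries. The slack $\omega$ brings the squared norm of each record to $\rho_0$. This solves the system.

Conversely, take a $\xi$-solution with $\xi\le1$. The norm equations and~\eqref{eq:copy} give
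\[
\sum_{i,j}\|y_{ij}-y_{ji}\|^2=2\sum_i\|y_i\|^2-2\sum_{i,j}\langle y_{ij},y_{ji}\rangle\le4k_0^2\xi.
\]
The coordinates, the coefficients, and the number of variables are all bounded by $2^{O(m)}$. Hence~\eqref{eq:select} and~\eqref{eq:sum} hold within $2^{O(m)}\xi^{1/2}$ when the two records of each pair are identified. Combining the three equations in~\eqref{eq:select} gives
\[
\sum_\mu z(\mu)^2(w_\mu-s)^2\le2^{O(m)}\xi^{1/2}.
\]
Let $\xi=2^{-c_2m}$, with $c_2$ a sufficiently large constant. Then $\|z\|^2\ge1/2$, so each $s$ is within $2^{O(m)}\xi^{1/4}$ of an entry of its list. Adding the equations~\eqref{eq:sum} shows that the total of these entries differs from $B_0$ by less than one. Since they are integers, the total equals $B_0$.

\medskip\noindent
{\it Number of equations.} If $r\ge7$, then $3\lambda+2\le r-2$, and we have a $(k,r)$-system. If $r\le6$, each pair has five equations. Replace each $y_i$ by five vectors $y_i^1,\dots,y_i^5$ of squared norm $\rho$, and impose $\langle y_i^1,y_i^\nu\rangle=\rho$ for $\nu=2,\dots,5$. Assign the five equations of $(i,i)$ to five of the six remaining pairs of these copies. For $i<j$, assign the five equations of $(i,j)$ to five of the $25$ pairs of copies. Add $k-5k_0$ vectors subject only to the norm equation. The result is a $(k,2)$-system, and hence a $(k,r)$-system. Exact solutions are preserved. In a $\xi'$-solution, $\|y_i^1-y_i^\nu\|^2\le4\xi'$, so the $y_i^1$ form a $2^{O(m)}\sqrt{\xi'}$-solution of the original system. A tolerance $\xi'=2^{-O(m)}$ is again sufficient.

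\medskip\noindent
{\it Running time.} Apply Lemmas~\ref{lem:system} and~\ref{lem:encoding}. We have $q=O(2^{m/t})$, $\Lambda=2^{O(m)}$, and $\phi=2^{-O(m)}$ in~\eqref{eq:gap}. The matrix $K$ and the functions $g_s,h_s$ are fixed. Thus $L=O(m)$ suffices for both the data and the accuracy, and the data can be computed in time $q^3m^{O(1)}$. The supposed algorithm would solve Subset Sum in time
\[
q^{3crk^2}m^{O(1)}\le2^{1620cm}m^{O(1)},
\]
which contradicts ETH. \qed

\begin{cor}
\label{cor:classes}
Assume ETH and fix $k\ge1$. On a class of regions closed under refinement, normal FPCA is solvable in polynomial time if and only if the connected components of the regions have bounded rank.
\end{cor}

\noindent
{\bf Proof.} Sufficiency is Theorem~\ref{thm:algorithm}. If $\cW$ is a component of a region $\cS$ in the class, then $\cS^{(q)}$ belongs to the class and contains $\cW^{(q)}$. By Lemma~\ref{lem:padding} and Theorem~\ref{thm:eth}, the exponent of a polynomial-time algorithm bounds the rank of $\cW$. \qed

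\section{Application}
\label{sec:application}

We now treat the two kinds of data that motivated FPCA. Section~\ref{subsec:images} concerns normal data on a region of an image, and Section~\ref{subsec:counts} concerns Poisson counts. Neither uses ETH.

\subsection{Regions of Images}
\label{subsec:images}

\begin{defn}
\label{defn:shape}
For $\Omega\subseteq(0,1)^2$, let $\cS_n(\Omega)=\{(i,j):(i/n,j/n)\in\Omega\}$. A shape is a nonempty open set $\Omega$ with three properties. It equals the interior of its closure. Its boundary is a finite union of simple compact $C^1$ arcs, with nonvanishing tangents, that meet only at endpoints. The region $\cS_n(\Omega)$ can be listed in time polynomial in $n$.
\end{defn}

A shape may have holes or several pieces. As in Section~\ref{sec:introduction}, it is rectilinear if all the arcs are horizontal or vertical segments. It has a missing corner if $(x,y),(x,y'),(x',y)\in\Omega$ and $(x',y')\notin\Omega$ for some $x,x',y,y'$.

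\begin{thm}
\label{thm:shapes}
Fix a shape $\Omega$ and $\kappa>0$. Consider normal FPCA on $\cS_n(\Omega)$, in the simple or the covariance model. Exactly one of the following cases applies.
\begin{itemize}
\item[(i)] The shape has no missing corner. FPCA is solvable in time polynomial in $n$ and $L$, uniformly in $k$.
\item[(ii)] The shape is rectilinear and has a missing corner. FPCA is solvable in time $n^{O(k^2)}L^{O(1)}$, with constants depending on $\Omega$. When $k$ is part of the input, it is NP-hard to approximate $R_k$ within a factor $1+n^{-\kappa}$.
\item[(iii)] The shape is not rectilinear. For every fixed $k\ge1$, it is NP-hard to approximate $R_k$ within a factor $1+n^{-\kappa}$.
\end{itemize}
\end{thm}

\noindent
{\bf Proof.} In case (i), the endpoints of every path of length three in $\cS_n(\Omega)$ are adjacent. Each component is therefore a complete bipartite graph. Apply the SVD to each component, after centering its columns in the covariance model.

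In case (ii), the horizontal and vertical lines through the endpoints of the boundary segments divide the square into finitely many rectangles, segments, and points. The indicator of $\Omega$ is constant on each of them. The rank of $\cS_n(\Omega)$ is thus bounded, and Theorem~\ref{thm:algorithm} gives the algorithm.

For hardness, note that the complement of $\Omega$ is the closure of its exterior. We can move the missing corner slightly into the exterior while keeping the other three corners in $\Omega$. Small fixed intervals around $x,x',y,y'$ then show that $\cS_n(\Omega)$ contains $\cT_2^{(q)}$ whenever $n/q$ exceeds a constant.

Let $A_1$ be the adjacency matrix of a graph on $q$ vertices, and let $D={\rm diag}(1,\dots,q)$. The projectors commuting with $D$ are the coordinate projectors. Such a projector $P'$ satisfies $P'A_1P'=0$ if its coordinates form an independent set, and $\|P'A_1P'\|\ge1$ otherwise. (See~\cite{bei2020} for a related link between independent sets and isotropic subspaces.) Hence $\min\Phi=0$ if the graph has an independent set of size $k$. If it does not, Lemma~\ref{lem:round} and $\|A_1\|\le q$ give $\min\Phi\ge(7q)^{-2}$.

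Apply Lemma~\ref{lem:encoding} with $\cW=\cT_2$. The gap~\eqref{eq:gap} is at least an inverse polynomial in $q$, and $R_k$ is at most a polynomial in $q$. Lemma~\ref{lem:padding} transfers the instance to $\cS_n(\Omega)$ without changing the ratio of these quantities. For $n$ a sufficiently large polynomial in $q$, an approximation within $1+n^{-\kappa}$ decides Independent Set.

In case (iii), some arc has an interior point at which the tangent is neither horizontal nor vertical. Near this point, the boundary is the graph of a $C^1$ function $\varphi$. Since $\Omega$ is the interior of its closure, it lies on exactly one side of the graph. After reversing the order of rows or columns if necessary, $\Omega$ agrees with $\{y>\varphi(x)\}$ in a small box, where $\varphi'$ is bounded below by a positive constant.

Choose pixel rows $x_1<\dots<x_{h+1}$ in this box, spaced a sufficiently large constant number of pixels apart, with $h$ proportional to $n$. For each $b\le h$, there is a pixel column $y_b$ with $\varphi(x_b)<y_b\le\varphi(x_{b+1})$, and it can be found by inspecting $\cS_n(\Omega)$. Then $(x_a,y_b)\in\Omega$ exactly when $a\le b$. Thus $\cS_n(\Omega)$ contains $\cT_h$. In particular, $\Omega$ has a missing corner, which shows that the three cases are disjoint. They are clearly exhaustive. Taking $q$ consecutive rows and the next $q$ columns, alternately, also shows that $\cT_h$ contains $\cT_r^{(q)}$ when $h\ge2qr$.

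We reduce from One-in-Three 3-SAT without negated literals, which is NP-complete~\cite[Problem LO4]{garey1979}. Given $d$ variables and $m$ clauses, put $\rho=d$ and $r=d+m+2$. Impose on $y_1\in\mathbb{R}^d$ the equations
\[
y_1(\nu)^2=1\quad(1\le\nu\le d),\qquad
y_1(\nu_1)+y_1(\nu_2)+y_1(\nu_3)=-1\quad\mbox{for each clause }\{\nu_1,\nu_2,\nu_3\}.
\]
The vectors $y_2,\dots,y_k$ are subject only to the norm equation. A satisfying assignment solves this $(k,r)$-system. In a $(1/10)$-solution, every coordinate of $y_1$ is within $1/10$ of its sign, and these signs satisfy every clause. Lemma~\ref{lem:system} therefore gives an inverse polynomial gap for $\min\Phi$. By Lemma~\ref{lem:dual}, we may apply Lemma~\ref{lem:encoding} to $\cT_r$ with $\Lambda$ polynomial in $d+m$. We conclude as in case (ii). \qed

\bigskip
The street scene in~\cite{zhang2021} is analyzed on a rectangle with a rectangular hole. This region has rank two and falls under case (ii), so its global optimum is computable in polynomial time for any fixed number of PCs. A shape with a curved outline, such as the lungs, falls under case (iii). On such a shape, there is no fully polynomial approximation scheme even for one PC, unless ${\rm P}={\rm NP}$.

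\subsection{Count Data}
\label{subsec:counts}

Now let the observations be Poisson, with logarithmic means given by the covariance model~\eqref{eq:model}. Maximizing the likelihood is equivalent to minimizing the deviance. Counts are written in binary. Here the cubic term of the loglikelihood causes hardness even on a rectangle.

\begin{thm}
\label{thm:poisson}
Fix a shape $\Omega$, $k\ge1$, and $\kappa>0$. In the Poisson covariance model on $\cS_n(\Omega)$, it is NP-hard to approximate the infimum of the deviance within a factor $1+n^{-\kappa}$.
\end{thm}

\noindent
{\bf Proof.} Take a graph with $d$ vertices, at least one edge, and clique number $\omega$. Following Nesterov~\cite{nesterov2003}, let $z$ have a coordinate $z_a$ for each vertex and $z_{ab}$ for each edge, and put $\psi(z)=\sum_{\{a,b\}}z_az_bz_{ab}$, summed over edges. The Motzkin--Straus theorem~\cite{motzkin1965} states that the maximum of $\sum_{\{a,b\}}t_at_b$ on the probability simplex is $(1-1/\omega)/2$. By the Cauchy--Schwarz inequality,
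\[
\max_{\|z\|=1}\psi(z)^2=\max_{0\le s\le1}s^2(1-s)\frac{1-1/\omega}2=\frac2{27}\Big(1-\frac1\omega\Big).
\]

Build a matrix $A$ whose rows are, for each edge, the four linear forms $\pm z_a\pm z_b\pm z_{ab}$ with an even number of minus signs. Their sum is zero, their squares sum to $4(z_a^2+z_b^2+z_{ab}^2)$, and their cubes sum to $24z_az_bz_{ab}$. Append pairs of opposite coordinate rows until $A^\top A=4dI$. Then $AA^\top/(4d)$ is a projector with zero column sums.

Add $2(k-1)$ further coordinates, for a total of $n_0$. Let $\Pi_1$ be the preceding projector extended by zeros. Let $\Pi_2$ project on the $k-1$ vectors $(1,-1)$ supported on disjoint pairs of the new coordinates, and let $\Pi_0=I-\Pi_1-\Pi_2$. As $u$ ranges over the unit vectors in the range of $\Pi_1$,
\begin{equation}
\label{eq:cubic}
\max_u\Big(\sum_iu_i^3\Big)^2=\frac{24^2}{(4d)^3}\max_{\|z\|=1}\psi(z)^2=\frac2{3d^3}\Big(1-\frac1\omega\Big).
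\end{equation}

Put $Y=-\Pi_1-2\Pi_2$. On an $n_0\times n_0$ square, use the counts $\mu(1+\tau Y_{ij})$. Here $\tau$ is the reciprocal of a large integer, and $\mu=4d/\tau$ makes the counts integral. Write the fitted logarithmic means as $\log\mu+\tau M_{ij}$. The matrix $M$ again ranges over the covariance model. Let $O^*$ now hide powers of $n_0$, and take $\tau$ to be a sufficiently small inverse power of $n_0$.

One entry contributes $2\mu(1+\tau Y_{ij})(e^t-1-t)$ to the deviance, where $t=\tau M_{ij}-\log(1+\tau Y_{ij})$. A fit at least as good as $M=0$ therefore has $M=O^*(1)$. For $M=O^*(1)$, Taylor expansion gives
\begin{equation}
\label{eq:deviance}
\frac{\rm deviance}{\mu\tau^2}=\|M-Y\|^2+\frac\tau3\sum_{i,j}(M_{ij}^3-Y_{ij}^3)+O^*(\tau^2).
\end{equation}

Write $M={\bf1}\gamma^\top+UV^\top$ with the columns of $U$ centered. Let $P$ be a $k$-projector whose range contains them, and put $R={\rm rank}(\Pi_1)-1$. Since $Y$ has zero column sums,
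\[
\|M-Y\|^2=R+n_0\|\gamma\|^2+\|UV^\top-PY\|^2+\|\Pi_0P\|^2+3\|(I-P)\Pi_2\|^2.
\]
The value $R$ is attained by every $M_u=-uu^\top-2\Pi_2$ with $u$ as in~\eqref{eq:cubic}. It suffices to consider fits whose deviance is at most those of $0$ and of one fixed $M_u$. By~\eqref{eq:deviance}, each of the last four terms above is then $O^*(\tau)$.

Since $-Y=I-\Pi_0+\Pi_2$, we obtain $\|(I-P)YP\|=O^*(\sqrt\tau)$. Lemma~\ref{lem:round} gives a $k$-projector $P'=P+O^*(\sqrt\tau)$ commuting with $Y$. The numbers $\|\Pi_0P'\|^2$ and $\|(I-P')\Pi_2\|^2$ are integers of size $O^*(\tau)$, so both vanish. Hence $P'=uu^\top+\Pi_2$ for some $u$, and $M=M_u+O^*(\sqrt\tau)$. The cubes of the entries of $M_u$ sum to $-(\sum_iu_i^3)^2$. The infimum of~\eqref{eq:deviance} is therefore
\[
R-\frac\tau3\sum_{i,j}Y_{ij}^3-\frac{2\tau}{9d^3}\Big(1-\frac1\omega\Big)+O^*(\tau^{3/2}).
\]
For our choice of $\tau$, an approximation with a sufficiently small inverse polynomial relative error determines $\omega$.

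Finally, $\cS_n(\Omega)$ contains an $n_0\times n_0$ square when $n/n_0$ exceeds a constant. Give all its other cells the count $\mu$. They cannot decrease the deviance, and they contribute nothing when $M_u$ is extended by zeros. The last formula thus remains valid. Taking $n$ to be a sufficiently large polynomial in $d$ completes the reduction. \qed

\section{Discussion}
\label{sec:discussion}

For normal data, the cost of exact PCA on a finely resolved connected region is governed by the rank $r$ of its indicator matrix. Rank one is the rectangle, where the SVD applies. For $r\ge2$, the likelihood depends on $O(rk^2)$ quadratic functions of the parameters, and suitable data make a constant fraction of these functions represent separate discrete choices. This accounts for the matching exponents in Theorems~\ref{thm:algorithm} and~\ref{thm:eth}. It also accounts for the role of the boundary: the rank stays bounded on a rectilinear shape, and grows in proportion to the resolution on any other shape.

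The results have clear limits. Algorithm~\ref{alg:global} establishes a polynomial bound, but its exponent is too large for routine use. The lower bounds concern worst-case data and high accuracy. They are consistent with the success of random starts in the simulations of~\cite{zhang2021}, and they do not exclude approximation within a fixed factor. They do show that a general polynomial-time guarantee of global optimality on a curved region needs assumptions on the data, unless NP-hard problems are tractable. We have not treated unknown column variances, the Poisson model without intercepts, or other exponential families.

\begin{thebibliography}{99}\small

\bibitem{bai2021} Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. {\it Journal of the American Statistical Association}, 116, 1746--1763.

\bibitem{ban2019} Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., and Woodruff, D.P. (2019). A PTAS for $\ell_p$-low rank approximation. {\it Proceedings of SODA}. arXiv:1807.06101.

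\bibitem{barvinok1993} Barvinok, A.I. (1993). Feasibility testing for systems of real quadratic equations. {\it Discrete and Computational Geometry}, 10, 1--13.

\bibitem{basu2006} Basu, S., Pollack, R., and Roy, M.-F. (2006). {\it Algorithms in Real Algebraic Geometry}, 2nd edition. Springer.

\bibitem{bei2020} Bei, X., Chen, S., Guan, J., Qiao, Y., and Sun, X. (2020). From independent sets and vertex colorings to isotropic spaces and isotropic decompositions: another bridge between graphs and alternating matrix spaces. {\it Proceedings of ITCS}.

\bibitem{bienstock2016} Bienstock, D. (2016). A note on polynomial solvability of the CDT problem. {\it SIAM Journal on Optimization}, 26, 488--498.

\bibitem{eckart1936} Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. {\it Psychometrika}, 1, 211--218.

\bibitem{garey1979} Garey, M.R. and Johnson, D.S. (1979). {\it Computers and Intractability}. Freeman.

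\bibitem{gillis2011} Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. {\it SIAM Journal on Matrix Analysis and Applications}, 32, 1149--1165.

\bibitem{grigoriev2005} Grigoriev, D. and Pasechnik, D.V. (2005). Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. {\it Computational Complexity}, 14, 20--52.

\bibitem{hardt2014} Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. (2014). Computational limits for matrix completion. {\it Proceedings of COLT}.

\bibitem{impagliazzo2001} Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? {\it Journal of Computer and System Sciences}, 63, 512--530.

\bibitem{kempe2006} Kempe, J., Kitaev, A., and Regev, O. (2006). The complexity of the local Hamiltonian problem. {\it SIAM Journal on Computing}, 35, 1070--1097.

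\bibitem{lai2024} Lai, Z., Lim, L.-H., and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.

\bibitem{motzkin1965} Motzkin, T.S. and Straus, E.G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. {\it Canadian Journal of Mathematics}, 17, 533--540.

\bibitem{musco2021} Musco, C., Musco, C., and Woodruff, D.P. (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. {\it Proceedings of ITCS}. arXiv:1904.09841.

\bibitem{nesterov2003} Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

\bibitem{patrascu2010} P\u{a}tra\c{s}cu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. {\it Proceedings of SODA}.

\bibitem{peeters1996} Peeters, R. (1996). Orthogonal representations over finite fields and the chromatic number of graphs. {\it Combinatorica}, 16, 417--431.

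\bibitem{razenshteyn2016} Razenshteyn, I., Song, Z., and Woodruff, D.P. (2016). Weighted low rank approximations with provable guarantees. {\it Proceedings of STOC}.

\bibitem{srebro2003} Srebro, N. and Jaakkola, T. (2003). Weighted low-rank approximations. {\it Proceedings of ICML}.

\bibitem{woerdeman1989} Woerdeman, H.J. (1989). Minimal rank completions for block matrices. {\it Linear Algebra and its Applications}, 121, 105--122.

\bibitem{woodruff2024} Woodruff, D.P. and Yasuda, T. (2024). Reweighted solutions for weighted low rank approximation. {\it Proceedings of ICML}. arXiv:2406.02431.

\bibitem{zhang2021} Zhang, T., Yang, B., Song, Q., and Su, J. (2021). Flexible principal component analysis for exponential family distributions. arXiv:2108.06876.

\end{thebibliography}

\end{document}
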